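\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{The phase retrieval capacity of a quantum channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The phase retrievability index of a quantum channel $\Phi$ is the largest dimension of a subspace whose pure states are kept distinct by $\Phi$. We determine the exponential growth rate of this index under tensor powers, for every finite dimensional channel. The rate has a single-letter formula: it is the supremum, over the normalized operator valued frames $\{A^*\Phi^*(F_j)A\}$, of the smaller of the entropies of the frame operator and of the Gram matrix. A similar formula holds for mixed states of any prescribed rank exponent. At every rate below the capacity we obtain subspaces on which local measurements of the outputs determine the input, with a Lipschitz constant that is polynomial in the dimension. For a single use of the channel we determine the index within a factor of four, by two bounds that are both attained. Additionally, we compute the capacity of all twirling channels, and show by an example that a tensor product of phase retrievable channels need not be phase retrievable.
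\end{abstract}

\maketitle

\section{Introduction}

Let $H_A$ and $H_B$ be finite dimensional complex Hilbert spaces, and let $\Phi:B(H_A)\to B(H_B)$ be a quantum channel, that is, a completely positive trace-preserving linear map. Measuring an observable $F$ at the output amounts to measuring $\Phi^*(F)$ at the input. So two inputs have the same output exactly when they have the same expectations on the real vector space
$$
\cO_\Phi=\{\Phi^*(F): F=F^*\in B(H_B)\}.
$$
Liu and Han \cite{LH} call $\Phi$ \emph{phase retrievable} when some positive operator valued measure (POVM) on $H_B$ pulls back to a phase retrievable operator valued frame for $H_A$. This happens if and only if $\Phi$ is injective on pure states \cite[Proposition 1.4]{LH}.

Many basic channels, such as complete dephasing and partial traces, fail this test. The usual remedy in information theory is to use the channel many times and to restrict the input to a subspace. This leads to the following definition.

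\begin{defi}
Let $0\le\alpha\le1$. We denote by $\pr_\alpha(\Phi)$ the largest $d$ for which there is a $d$-dimensional subspace $V\subseteq H_A$ such that $\Phi$ is injective on the states supported on $V$ of rank at most $d^\alpha$.
\end{defi}

Thus $\pr(\Phi)=\pr_0(\Phi)$ is the \emph{phase retrievability index} of \cite{LH2} (c.f. \cite[Definition 2.5]{HL}). At the other end, $\pr_1(\Phi)$ is the largest dimension of a subspace on which the noise can be undone by a linear map. We call $\lim_k\frac1k\log\pr(\Phi^{\otimes k})$ the \emph{phase retrieval capacity} of $\Phi$. Our goal is to prove that this limit exists and to compute it, along with its analogue for every $\alpha$.

Notations: Throughout, $n=\dim H_A$ and $\log$ has base $2$.
\begin{itemize}
\item $xy^*$ -- the rank-one operator $z\mapsto\langle z,y\rangle x$.
\item $X^t$ -- the transpose of a matrix $X$.
\item $\|X\|$, $\|X\|_2$, $\|X\|_1$ -- the operator, Hilbert--Schmidt and trace norms.
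\item $\|X\|_{(s)}$ -- the sum of the $s$ largest singular values of $X$.
\item $h(\cdot)$ -- the entropy of a density matrix or of a probability vector.
\item $a\lesssim b$ -- the inequality $a\le cb$ for an absolute constant $c$.
\end{itemize}

\subsection{Phase Retrievable Frames and Subspaces}
If $\Phi$ is the complete dephasing channel on $\C^n$, then $\pr(\Phi)\ge d$ means that $\C^d$ has a phase retrievable frame of $n$ vectors. This is the classical problem of \cite{BCE}, for which the following is known.

\begin{prop}[\cite{CEHV}]\label{prop-cehv}
Let $d\ge2$. A generic frame of $n\ge4d-4$ vectors in $\C^d$ is phase retrievable. If $d=2^j+1$, then no shorter frame is phase retrievable.
\end{prop}

For mixed states, the number of observables needed for recovery was studied in \cite{HMW}, and stable recovery from independent random observables in \cite{KKRT}. In these results the observables may be chosen freely. For a channel, the space $\cO_\Phi$ is given and only the subspace may be chosen.

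For channels, a criterion in Choi rank two and a joint spectrum condition in higher rank were found in \cite{LH}. Further criteria and extensions to states of bounded rank appear in \cite{CI,LHN}, and \cite{HL} is a survey. The index of twirling channels was estimated in \cite{LH2}. The related problem of recovering a signal from its second moment under a compact group, given a generic linear or semialgebraic prior, is treated in \cite{ABDE,BDES}. To our knowledge, neither the order of magnitude of $\pr(\Phi)$ for a general channel nor its growth under tensor powers has been determined before.

\subsection{Tensor Products}
We have $\cO_{\Phi\otimes\Psi}=\cO_\Phi\otimes\cO_\Psi$. Carmeli, Heinosaari, Schultz and Toigo \cite{CHST} asked whether the product of two measurements that determine pure states again determines pure states, and proved this when one system has dimension at most three. The next example gives a negative answer in the first remaining dimension. It uses a maximally entangled state in the way familiar from the superactivation of zero-error capacity \cite{CCH,Duan}.

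\begin{exam}\label{ex-product}
There are phase retrievable measurement channels $\Phi$ and $\Psi$ on $\C^4$ such that $\Phi\otimes\Psi$ is not phase retrievable.
\end{exam}

\begin{proof}
Let $\gamma_1,\dots,\gamma_5$ be pairwise anticommuting self-adjoint unitaries on $\C^4$. The sixteen unitaries $I$, $\gamma_a$ and $i\gamma_a\gamma_b$ $(a<b)$ form an orthogonal basis $\mathcal P$ of the self-adjoint operators. Put
$$
\mathcal P_1=\mathcal P\setminus\{\gamma_a:a\le4\},\qquad
\mathcal P_2=\mathcal P\setminus\{i\gamma_a\gamma_5:a\le4\}.
$$
Let $\Phi$ and $\Psi$ measure the POVMs $\{(I\pm P)/24\}_{P\in\mathcal P_1}$ and $\{(I\pm Q^t)/24\}_{Q\in\mathcal P_2}$. In each case the four omitted operators anticommute. A nonzero real combination of them is therefore invertible, and is not a difference of two pure states. Hence both channels are phase retrievable.

Let $x=\frac12\sum_je_j\otimes e_j$ and $y=(\gamma_5\otimes I)x$. These are orthogonal unit vectors, and
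$$
\langle(P\otimes Q^t)x,x\rangle=\tfrac14\tr(PQ),\qquad
\langle(P\otimes Q^t)y,y\rangle=\tfrac14\tr(\gamma_5P\gamma_5Q).
$$
The two numbers differ only if $P=Q$ and $P$ anticommutes with $\gamma_5$. Such a $P$ is one of the eight omitted operators, so it is not in $\mathcal P_1\cap\mathcal P_2$. Thus $xx^*$ and $yy^*$ have the same output.
\end{proof}

So the index is not supermultiplicative, and even the existence of the capacity needs a proof.

\subsection{Frame Operators and Gram Matrices}
The capacity will be expressed in terms of the following families.

\begin{defi}
A \emph{$\Phi$-frame} is a finite family $M_j=A^*\Phi^*(F_j)A$, where $A\in B(H_A)$, each $F_j$ is self-adjoint, and $\sum_j\tr M_j^2=1$. Its \emph{frame operator} and \emph{Gram matrix} are the density matrices
$$
S=\sum_jM_j^2,\qquad G=[\tr(M_iM_j)].
$$
We define
$$
C_\alpha(\Phi)=\sup\ \min\Big\{h(S),\ \frac{h(G)}{1+\alpha}\Big\},
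$$
where the supremum is over all $\Phi$-frames.
\end{defi}

A \emph{rotation} of a family replaces $M_j$ by $\sum_lu_{jl}M_l$, with $[u_{jl}]$ real orthogonal. It preserves $S$, the spectrum of $G$, and the sum $\sum_j|\tr(M_jX)|^2$ for every $X$. After a rotation we may assume that $G$ is diagonal, so that the nonzero $M_j$ are linearly independent. In particular, $\Phi$-frames of length $\dim\cO_\Phi\le n^2$ suffice. The following is our main result.

\begin{theo}\label{main}
For every quantum channel $\Phi$ and every $0\le\alpha\le1$,
$$
\lim_{k\to\infty}\frac1k\log\pr_\alpha(\Phi^{\otimes k})=C_\alpha(\Phi).
$$
More precisely, the following statements hold.

(i) For every $k$ we have $\pr_\alpha(\Phi^{\otimes k})\le4(k+1)^{n^4}2^{kC_\alpha(\Phi)}$.

(ii) Let $0<R<C_\alpha(\Phi)$. There is $\kappa>0$ such that, for all large $k$, some subspace $V\subseteq H_A^{\otimes k}$ of dimension $d=\lfloor2^{kR}\rfloor$ satisfies
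\begin{equation}\label{eq-stable}
\|\rho-\sigma\|_1\le d^{\kappa}\,\|\Phi^{\otimes k}(\rho)-\Phi^{\otimes k}(\sigma)\|_1
\end{equation}
for all states $\rho,\sigma$ supported on $V$ with $\rank\rho\le d^\alpha$.
\end{theo}

There is no restriction on the rank of $\sigma$ in (ii). Thus injectivity, uniqueness among all states of the subspace, and recovery with polynomial stability have the same capacity.

The formula involves only one copy of $\Phi$, and it is computable (Remark \ref{rem-comp}). This is in contrast with the quantum capacity \cite{Unc}. The closest communication tasks are quantum identification \cite{HW} and the transmission of $\alpha$-bits \cite{HP}, from which we borrow the exponent $\alpha$. They require distances to be almost preserved, and without auxiliary resources they lead to regularized formulas.

Our upper bounds rest on ideas from the theory of tensors: the geometric rank of Kopparty, Moshkovitz and Zuiddam \cite{KMZ}, and the Schur--Weyl method by which Christandl, Vrana and Zuiddam computed the asymptotic slice rank \cite{CVZ}. The main new ingredient is Theorem \ref{thm-gauss}. It gives stable low rank recovery on a random subspace from a \emph{fixed} family of traceless observables, assuming only norm bounds on its frame operator and Gram matrix.

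In section 2 we first treat a single use of the channel, and then prove part (i) of Theorem \ref{main}. Part (ii) is proved in section 3. In section 4 we compute the capacity of tensor products, of twirling channels, and of the channels that satisfy the joint spectrum condition of \cite{LH}.

\section{Bounds for the phase retrievability index}

In this section we identify $H_A$ with $\C^n$.

\subsection{The Case of a Single Use}
The joint spectrum condition of \cite[Corollary 2.6]{LH} says that $\Phi$ annihilates no rank-one operator. Over $\C$ it is necessary for phase retrievability, but not sufficient \cite[Example 2.1]{LH}. We show that the size of the set of annihilated rank-one operators nevertheless determines the index within a factor of four. Put
$$
\mathcal Z=\{(a,b)\in\C^n\times\C^n:\Phi(ab^t)=0\},\qquad \gr(\Phi)=2n-\dim\mathcal Z.
$$
This is the geometric rank \cite{KMZ} of the bilinear map $(a,b)\mapsto\Phi(ab^t)$, and $1\le\gr(\Phi)\le n$.

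\begin{theo}\label{thm-oneshot}
For every quantum channel $\Phi$,
$$
\lfloor\gr(\Phi)/4\rfloor+1\le\pr(\Phi)\le\gr(\Phi).
$$
Moreover, if $4d-4\le\gr(\Phi)$, then $\Phi$ is injective on the pure states of almost every $d$-dimensional subspace.
\end{theo}

\begin{proof}
Every component of a closed algebraic cone contains the origin. Hence the intersection of such a cone with a linear subspace has codimension, in that subspace, at most the codimension of the cone. We use this fact twice.

Suppose that $\Phi$ is injective on the pure states of $V$, and let $d=\dim V$. If $x,y\in V$ and $\Phi(xy^*)=0$, then $x\perp y$ because $\Phi$ preserves the trace, and $x+y$ and $x-y$ have the same output. So $x=0$ or $y=0$. Therefore $\mathcal Z\cap(V\times\overline V)$ has codimension $d$ in $V\times\overline V$, and $d\le\gr(\Phi)$.

For the converse we complexify, as in \cite{CEHV}. Let $d\ge2$ and $4d-4\le\gr(\Phi)$. For a $d\times d$ matrix $X$ of rank one or two, consider the cone of pairs $(A,B)$ of $n\times d$ matrices with $\Phi(AXB^t)=0$. After a linear change of variables, $X$ is $e_1e_1^t$ or $e_1e_1^t+e_2e_2^t$. Setting all but the first columns of $A$ and $B$ equal to zero then gives $\mathcal Z$. So this cone has codimension at least $\gr(\Phi)$.

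The matrices $X$ of rank one or two form a projective variety of dimension $4d-5<\gr(\Phi)$. Hence the union of all these cones lies in the zero set of a nonzero polynomial $f(A,B)$. The function $A\mapsto f(A,\overline A)$ is not identically zero, and so it is nonzero almost everywhere. For such $A$ we have $\Phi(AXA^*)\ne0$ whenever $X$ has rank one or two. Thus $A$ is injective, and $\Phi$ is injective on the pure states of $\ran A$.
\end{proof}

\begin{rem}
Both bounds are attained. The identity channel has $\pr=\gr=n$. The complete dephasing channel has $\gr=n$, so the theorem contains the first half of Proposition \ref{prop-cehv}. By the second half, this channel has $\pr=\lfloor n/4\rfloor+1$ when $n=2^{j+2}-1$.
\end{rem}

\begin{rem}
Geometric rank and slice rank agree up to a constant factor \cite{AKZ,CM}. So Theorem \ref{thm-oneshot} identifies the phase retrieval capacity with the logarithm of an asymptotic slice rank, and for $\alpha=0$ an entropy formula for the limit then also follows from \cite{CVZ}. That route gives no stability. Our proof of Theorem \ref{main} does not use it.
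\end{rem}

\subsection{The General Case}
Fix a basis $O_1,\dots,O_m$ of $\cO_\Phi$. We view $m$-tuples of $n\times n$ matrices as tensors in $\C^n\otimes\C^n\otimes\C^m$, and put $T=(O_1,\dots,O_m)$. The group $GL_n\times GL_n\times GL_m$ acts by
$$
(g_1,g_2,g_3)(X_j)_j=\Big(\sum_l(g_3)_{jl}\,g_1X_lg_2^t\Big)_j.
$$
We say that a polynomial $p$ on this space has \emph{weight} $(\lambda,\mu,\nu)$ if
$$
p(bX)=\prod_i(b_1)_{ii}^{\lambda_i}\prod_i(b_2)_{ii}^{\mu_i}\prod_j(b_3)_{jj}^{\nu_j}\ p(X)
$$
for every triple $b=(b_1,b_2,b_3)$ of invertible lower triangular matrices. The next lemma is a self-adjoint version of an argument of Ness and Mumford \cite{Ness} (c.f. \cite{OS}).

\begin{lem}\label{lem-weight}
Let $p$ be homogeneous of degree $k\ge1$ and of weight $(\lambda,\mu,\nu)$. If $p$ does not vanish identically on the orbit of $T$, then some limit of $\Phi$-frames has
$$
S=\diag\Big(\frac{\lambda+\mu}{2k}\Big),\qquad G=\diag\Big(\frac\nu k\Big).
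$$
\end{lem}

\begin{proof}
Let $\mathcal G$ be the subgroup of triples $(g,\overline g,q)$ with $q$ real. It is Zariski dense, so $p$ does not vanish identically on $\mathcal GT$. Every normalized element of $\mathcal GT$ is a $\Phi$-frame. Let $M=(M_j)$ maximize $|p|$ on the closure of the set of these normalized elements. Then $p(M)\ne0$, and $|p(bM)|\le|p(M)|\,\|bM\|^k$ for $b\in\mathcal G$. For lower triangular $b=(g,\overline g,q)$ this reads
$$
\frac2k\Big(\sum_i(\lambda_i+\mu_i)\ln|g_{ii}|+\sum_j\nu_j\ln|q_{jj}|\Big)\le\ln\|bM\|^2,
$$
with equality at the identity. Take $g=e^{tZ}$ with $Z$ complex lower triangular and $q=I$, and differentiate at $t=0$. Then do the same with $g=I$ and $q=e^{tZ'}$, where $Z'$ is real lower triangular. We get
$$
\frac2k\sum_i(\lambda_i+\mu_i)\operatorname{Re}Z_{ii}=4\operatorname{Re}\tr(ZS),\qquad
\frac2k\sum_j\nu_jZ'_{jj}=2\tr(Z'G).
$$
Since $S$ is self-adjoint and $G$ is real symmetric, the claim follows.
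\end{proof}

We recall some facts about Schur--Weyl duality (c.f. \cite{ChM,CVZ}). The space $(\C^l)^{\otimes k}$ is the orthogonal sum of its $GL_l$-isotypic components $\mathcal H_\lambda$, indexed by the partitions of $k$ into at most $l$ parts. The projection onto $\mathcal H_\lambda$ is a real matrix, and $\dim\mathcal H_\lambda\le(k+1)^{l(l-1)/2}2^{kh(\lambda/k)}$. As there are at most $(k+1)^l$ partitions,
\begin{equation}\label{eq-sw}
\sum_{h(\lambda/k)\le t}\dim\mathcal H_\lambda\le(k+1)^{l^2}2^{kt}.
\end{equation}

\begin{lem}\label{lem-component}
If $T^{\otimes k}$ has a nonzero component in $\mathcal H_\lambda\otimes\mathcal H_\mu\otimes\mathcal H_\nu$, then some limit of $\Phi$-frames has
$$
h(S)\ge\tfrac12h(\lambda/k)+\tfrac12h(\mu/k),\qquad h(G)=h(\nu/k).
$$
\end{lem}

\begin{proof}
By assumption, the linear span of the orbit of $T^{\otimes k}$ contains a highest weight vector $w$ of weight $(\lambda,\mu,\nu)$. The polynomial $p(X)=\langle X^{\otimes k},w\rangle$ is then nonzero somewhere on the orbit of $T$. If $b$ is lower triangular, then $b^*$ is upper triangular and $p(bX)=\langle X^{\otimes k},b^*w\rangle$. So $p$ has weight $(\lambda,\mu,\nu)$. Now apply Lemma \ref{lem-weight} and the concavity of entropy.
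\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (i)]
Write $C=C_\alpha(\Phi)$. Let $Q$ be the projection of $(\C^n)^{\otimes k}$ onto the sum of the $\mathcal H_\lambda$ with $h(\lambda/k)>C$. By \eqref{eq-sw}, its range has codimension $a\le(k+1)^{n^2}2^{kC}$.

The tensor $T^{\otimes k}$ is the tuple of the operators $O_J=O_{j_1}\otimes\dots\otimes O_{j_k}$, which span $\cO_{\Phi^{\otimes k}}$. Since $Q^t=Q$, the tuple $(QO_JQ)_J$ is $(Q\otimes Q\otimes I)T^{\otimes k}$. Each of its nonzero components has $h(\lambda/k)>C$ and $h(\mu/k)>C$. By Lemma \ref{lem-component} and the definition of $C$, it must have $h(\nu/k)\le(1+\alpha)C$. Applying \eqref{eq-sw} to the third tensor factor, we see that the operators $QO_JQ$ span a space of dimension
$$
b\le(k+1)^{m^2}2^{k(1+\alpha)C}.
$$

Now let $V$ be a subspace of dimension $d=\pr_\alpha(\Phi^{\otimes k})$ as in the definition of the index. If $d\le2a$ we are done. Otherwise $V'=V\cap\ran Q$ has dimension $d'\ge d/2$. Put $r'=\min\{\lfloor d^\alpha\rfloor,d'\}$, so that $r'\ge d^\alpha/2$. The positive operators of rank $r'$ on $V'$ form a manifold of dimension $r'(2d'-r')\ge d^{1+\alpha}/4$. Since $\Phi^{\otimes k}$ preserves the trace, it is injective on this manifold. Its value at such an operator $X$ is determined by the numbers $\tr(XQO_JQ)$. We thus have a continuous injection of the manifold into $\R^b$, and invariance of domain gives $d^{1+\alpha}\le4b$. As $m\le n^2$, this proves (i).
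\end{proof}

\section{Stable phase retrievable subspaces}

We first prove a recovery theorem for one fixed family of observables, and then apply it to tensor powers of a $\Phi$-frame.

\subsection{Gaussian Subspaces}
In this subsection $M_1,\dots,M_m$ are traceless self-adjoint operators on $\C^N$, whose frame operator and Gram matrix satisfy
\begin{equation}\label{eq-flat}
\tr S=1,\qquad\|S\|\le K/N,\qquad\|G\|\le1/D.
\end{equation}
Note that $K\ge1$. After a rotation we may assume that $m\le N^2$. We write
$$
\cM(X)=(\tr(M_jX))_{j},\qquad \cM^*y=\sum_jy_jM_j.
$$
Fix $1\le d\le N$, and put
$$
\eta=\sqrt{d/N},\qquad w_s=1+\sqrt{Ns/D},\qquad L=K\log(2N).
$$

Let $\Gamma$ be an $N\times d$ matrix of independent complex Gaussian entries with mean $0$ and $\E|\Gamma_{ij}|^2=1$. We need three standard facts.

\smallskip
(G1) \cite[Theorem 4.1.1]{Tropp} If $Z$ is a linear combination of fixed $p\times q$ matrices with independent standard real Gaussian coefficients, then
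$$
\E\|Z\|\le\sqrt{2\ln(p+q)}\,\max\{\|\E ZZ^*\|,\|\E Z^*Z\|\}^{1/2}.
$$

(G2) For a fixed self-adjoint $Y$ we have $\E\|\Gamma^*Y\Gamma-(\tr Y)I\|\lesssim\eta N\|Y\|$. Indeed, for a unit vector $v$, Bernstein's inequality gives $|\langle Y\Gamma v,\Gamma v\rangle-\tr Y|\lesssim(\sqrt{Nu}+u)\|Y\|$ with probability at least $1-2e^{-u}$. One then takes a union bound over a $\frac14$-net of at most $9^{2d}$ points (c.f. \cite{Ver}).

(G3) (Gaussian isoperimetry \cite{Led}) If $\Gamma$ lies in a Borel set $\mathcal E$ with probability at least $\frac12$, then its Hilbert--Schmidt distance to $\mathcal E$ is less than $t$ with probability at least $1-e^{-t^2}$.

\smallskip
We begin by approximating one projection by a compressed observable. The choice of $Y$ below is the usual inexact dual certificate of low rank recovery (c.f. \cite{Gross}).

\begin{lem}\label{lem-one}
Let $P$ be an orthogonal projection of rank $s\ge1$ on $\C^d$. With probability at least $\frac12$, we have $\|\Gamma\|\lesssim\sqrt N$ and there is $y\in\R^m$ such that $Y=\cM^*y$ satisfies
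\begin{equation}\label{eq-cert}
\begin{gathered}
\|y\|\lesssim\sqrt s,\qquad\|Y\|\lesssim Lw_s/N,\qquad\Gamma^*Y\Gamma-P=Z_0+Z_1,\\
\text{where}\quad\|Z_0\|\lesssim Lw_s\eta\quad\text{and}\quad\|Z_1\|_2\lesssim Lw_s\eta\sqrt s.
\end{gathered}
\end{equation}
\end{lem}

\begin{proof}
By unitary invariance we may assume that $P$ projects onto the first $s$ coordinates. Write $\Gamma=(\Gamma_1,\Gamma_2)$, where $\Gamma_1$ has columns $g_1,\dots,g_s$, and let $y=\cM(\Gamma_1\Gamma_1^*)$. The $M_j$ are traceless, so $\E y=0$ and $\E\|y\|^2=s\sum_j\tr M_j^2=s$. By (G2), $\E\|\Gamma\|^2\lesssim N$.

We next estimate $\|Y\|$. Let $\Gamma_1'$ be an independent copy of $\Gamma_1$. Then $U=(\Gamma_1+\Gamma_1')/\sqrt2$ and $U'=(\Gamma_1-\Gamma_1')/\sqrt2$ are independent copies of $\Gamma_1$, and $\Gamma_1\Gamma_1^*-\Gamma_1'\Gamma_1'^*=UU'^*+U'U^*$. Jensen's inequality gives
$$
\E\|Y\|\le\E\|\cM^*\xi\|,\qquad\text{where }\xi=\cM(UU'^*+U'U^*).
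$$
Let $\Theta_U$ be the operator $a\mapsto\sum_ja_jM_jU$ from $\C^m$ to the Hilbert space of $N\times s$ matrices. Given $U$, the vector $\xi$ is a centered real Gaussian vector with covariance at most $2\|\Theta_U\|^2I$. Adding an independent centered Gaussian vector makes the covariance equal to this bound, and can only increase the expected norm. So (G1) yields
$$
\E\big[\|\cM^*\xi\|\ \big|\ U\big]\lesssim\|\Theta_U\|\sqrt{\|S\|\log(2N)}.
$$
A direct computation shows that $\E\,\Theta_U^*\Theta_U=sG$, and that $\E\,\Theta_U\Theta_U^*$ is left multiplication by $S$. Both have norm at most $Kw_s^2/N$. Since $m+Ns\le2N^2$, a second use of (G1) gives $\E\|\Theta_U\|\lesssim w_s\sqrt{L/N}$. Therefore
$$
\E\|Y\|\lesssim Lw_s/N.
$$

It remains to estimate the blocks of $\Gamma^*Y\Gamma-P$. By Wick's formula, with colons denoting Wick products (c.f. \cite{Jan}), the $(a,b)$ entry of $\Gamma_1^*Y\Gamma_1$ is
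$$
\sum_{j}\sum_{c\le s}(g_a^*M_jg_b)(g_c^*M_jg_c)
=\delta_{ab}+2:\!g_a^*Sg_b\!:+\sum_{j}\sum_{c\le s}:\!(g_a^*M_jg_b)(g_c^*M_jg_c)\!:.
$$
The three terms are orthogonal in $L^2$. The middle one has second moment $4\tr S^2\le4K/N$. The last one has bidegree $(2,2)$, so its second moment is at most $2!\,2!$ times the squared norm of its coefficient tensor. That squared norm is $s\|\sum_jM_j\otimes M_j\|_2^2=s\tr G^2\le s/D$. Summing over $a,b$ and using $s\le d$, we get
$$
\E\|\Gamma_1^*Y\Gamma_1-I\|_2^2\le4s^2(K/N+s/D)\le4Kw_s^2\eta^2s.
$$
Finally, $Y$ is traceless and depends only on $\Gamma_1$. Hence
$$
\E\big[\|\Gamma_2^*Y\Gamma_1\|_2^2\ \big|\ \Gamma_1\big]=(d-s)\|Y\Gamma_1\|_2^2\le ds\|Y\|^2\|\Gamma_1\|^2,
$$
and $\E[\|\Gamma_2^*Y\Gamma_2\|\mid\Gamma_1]\lesssim\eta N\|Y\|$ by (G2).

Let $Z_0$ be the block $\Gamma_2^*Y\Gamma_2$, and let $Z_1$ consist of the other three blocks of $\Gamma^*Y\Gamma-P$. Applying Markov's inequality to each of the six estimates, with failure probability $1/12$, completes the proof.
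\end{proof}

The second step passes from one projection to all of them. Independence of the observables is not available, and isoperimetry takes its place. The point is that the bound on $\|Y\|$ lets the same $y$ work after a large perturbation of $\Gamma$.

\begin{lem}\label{lem-all}
There is an $N\times d$ matrix $\Gamma$ with $\|\Gamma^*\Gamma-NI\|\lesssim\eta N$ and the following property. If $X$ is self-adjoint on $\C^d$ with singular values $x_1\ge x_2\ge\cdots$, and $1\le s\le d$, then
\begin{equation}\label{eq-all}
\|X\|_{(s)}\lesssim\sqrt s\,\|\cM(\Gamma X\Gamma^*)\|+Lw_s\Big(\eta\|X\|_1+\sum_{u\le s}x_u\min\{1,\eta\sqrt{s/u}\}\Big).
\end{equation}
\end{lem}

\begin{proof}
By a volume comparison, the $d\times s$ isometries have a $\frac1{16}$-net in operator norm with at most $33^{2ds}\le e^{7ds}$ points. So the projections of rank $s$ have a $\frac18$-net $\mathcal N_s$ of at most that size.

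For $P\in\mathcal N_s$, let $\mathcal E_P$ be the event in Lemma \ref{lem-one}. By (G3), outside an event of probability at most $\sum_{s\ge1}e^{7ds-9ds}<\frac12$, the matrix $\Gamma$ is within distance $3\sqrt{ds}$ of $\mathcal E_P$ for all $s$ and all $P\in\mathcal N_s$. By (G2), we have $\|\Gamma^*\Gamma-NI\|\lesssim\eta N$ with probability at least $\frac12$. Fix $\Gamma$ with both properties.

For $P\in\mathcal N_s$, choose $\Gamma'\in\mathcal E_P$ with $\|\Gamma-\Gamma'\|_2\le3\sqrt{ds}$, and take the $y$ and $Y$ that belong to $\Gamma'$. Then
$$
\|\Gamma^*Y\Gamma-\Gamma'^*Y\Gamma'\|_2\le\|\Gamma-\Gamma'\|_2\,\|Y\|\,(\|\Gamma\|+\|\Gamma'\|)\lesssim Lw_s\eta\sqrt s.
$$
This error can be absorbed into $Z_1$. Thus \eqref{eq-cert} holds for our fixed $\Gamma$ and for every $P$ in every net.

Now let $X\ne0$ and $s$ be given. Separating the positive and negative eigenvalues, we find a projection $P_0$ of rank $t$, where $1\le t\le s$, with $|\tr(XP_0)|\ge\frac12\|X\|_{(s)}$. Choose $P\in\mathcal N_t$ with $\|P-P_0\|\le\frac18$. The difference has rank at most $2s$, so $|\tr(X(P-P_0))|\le\frac14\|X\|_{(s)}$. Hence $|\tr(XP)|\ge\frac14\|X\|_{(s)}$.

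The bounds in \eqref{eq-cert} increase with the rank, so they hold for $P$ with $s$ in place of $t$. Let $z_1\ge z_2\ge\cdots$ be the singular values of $Z=\Gamma^*Y\Gamma-P$. We have
$$
z_u\le\|\Gamma\|^2\|Y\|+1\lesssim Lw_s,\qquad
z_u\le\|Z_0\|+\frac{\|Z_1\|_2}{\sqrt u}\lesssim Lw_s\eta\big(1+\sqrt{s/u}\big).
$$
By von Neumann's trace inequality,
$$
|\tr(XP)|=|\langle y,\cM(\Gamma X\Gamma^*)\rangle-\tr(XZ)|\le\|y\|\,\|\cM(\Gamma X\Gamma^*)\|+\sum_ux_uz_u.
$$
Splitting the sum at $u=s$ gives \eqref{eq-all}.
\end{proof}

The sum in \eqref{eq-all} can be removed by a suitable choice of $s$. The result is a robust null space property of the kind used in \cite{KKRT}.

\begin{theo}\label{thm-gauss}
There is an absolute constant $c$ with the following property. Let $M_1,\dots,M_m$ be traceless self-adjoint operators on $\C^N$ satisfying \eqref{eq-flat}. Let $1\le r\le d$ be integers, let $0<\beta\le\frac12$, and put
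$$
\varepsilon=\sqrt{d/N}+\sqrt{dr/D}.
$$
If $cK\log^2(2N)\,\varepsilon^{2\beta}\le1$, then there is a $d$-dimensional subspace $V\subseteq\C^N$ such that
$$
\|X\|_{(r)}\le cN^2\|\cM(X)\|+cK\log(2N)\,r^\beta\varepsilon\,\|X\|_1
$$
for every self-adjoint $X$ supported on $V$.
\end{theo}

\begin{proof}
The hypothesis gives $\eta\le\varepsilon\le1/c$. So, if $c$ is large, then $d\le N$ and the matrix of Lemma \ref{lem-all} satisfies $\frac N2I\le\Gamma^*\Gamma\le2NI$. Let $V=\ran\Gamma$, and write $X=\Gamma X'\Gamma^*$ with $X'$ self-adjoint on $\C^d$. Let $x_u$ be the singular values of $X'$. For $u\le d$, the $u$-th singular value of $X$ lies between $Nx_u/2$ and $2Nx_u$.

Choose $s\in\{1,\dots,r\}$ that maximizes $\|X'\|_{(s)}/(w_ss^\beta)$. For $u\le s$ we then have
$$
w_sx_u\le\frac{w_s\|X'\|_{(u)}}u\le\frac{\|X'\|_{(s)}}u\,w_u(u/s)^\beta.
$$
Since $\min\{1,a\}\le a^{2\beta}$ for $a\ge0$, we also have
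$$
w_u(u/s)^\beta\min\{1,\eta\sqrt{s/u}\}\le\eta^{2\beta}+\sqrt{Nu/D}\cdot\eta\sqrt{s/u}=\eta^{2\beta}+\sqrt{ds/D}\le2\varepsilon^{2\beta}.
$$
Combining these two inequalities and summing over $u$ gives
$$
Lw_s\sum_{u\le s}x_u\min\{1,\eta\sqrt{s/u}\}\le2L\varepsilon^{2\beta}\log(2N)\|X'\|_{(s)}\le\frac2c\|X'\|_{(s)}.
$$
For large $c$ this term is absorbed into the left side of \eqref{eq-all}. Thus
$$
\|X'\|_{(s)}\lesssim\sqrt s\,\|\cM(X)\|+Lw_s\eta\|X'\|_1.
$$
By the choice of $s$ and the identity $w_r\eta=\varepsilon$,
$$
\|X'\|_{(r)}\le\frac{w_rr^\beta}{w_s}\|X'\|_{(s)}\lesssim w_rr\,\|\cM(X)\|+Lr^\beta\varepsilon\|X'\|_1.
$$
Finally $w_rr\le d/\eta\le N$, and passing from $X'$ to $X$ proves the theorem.
\end{proof}

\subsection{Tensor Powers}
We now use typical subspaces to turn the two entropies into the norm bounds \eqref{eq-flat}.

\begin{lem}\label{lem-typical}
Let $S$ be a density matrix and $W$ a positive invertible operator on $H_A$. Put $\omega=\tr(S\log W)$ and $t=k^{2/3}$. There are projections $Q=Q_k$ on $H_A^{\otimes k}$ such that $\tr(QS^{\otimes k})\to1$ as $k\to\infty$, and
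$$
\rank Q\le2^{kh(S)+t},\qquad QS^{\otimes k}Q\le2^{-kh(S)+t}Q,\qquad 2^{k\omega-t}Q\le QW^{\otimes k}Q\le2^{k\omega+t}Q.
$$
\end{lem}

\begin{proof}
Let $Q'$ be the spectral projection of $W^{\otimes k}$ for the interval $[2^{k\omega-t},2^{k\omega+t}]$. By Chebyshev's inequality, $\tr(Q'S^{\otimes k})\to1$. List the eigenvalues $\lambda_i$ of $S^{\otimes k}$ and $\lambda_i'$ of $Q'S^{\otimes k}Q'$ in decreasing order. Then $\lambda_i'\le\lambda_i$ by the min-max principle, and $\sum_i(\lambda_i-\lambda_i')\to0$.

Call $i$ typical if $|\log\lambda_i+kh(S)|\le t$. By Chebyshev's inequality again, the sum of the typical $\lambda_i$ tends to $1$. Take an orthonormal eigenbasis of $Q'S^{\otimes k}Q'$, and let $Q$ project onto the span of the eigenvectors for which $i$ is typical and $\lambda_i'>0$. Then $Q\le Q'$, and all the claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (ii)]
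Choose a $\Phi$-frame $M_j=A^*\Phi^*(F_j)A$ with
\begin{equation}\label{eq-rate}
R<h(S),\qquad(1+\alpha)R<h(G).
\end{equation}
By continuity we may assume that $A$ is invertible, and by a rotation that $G=\diag(p_j)$. For a word $J=(j_1,\dots,j_k)$, let $M_J$ and $F_J$ be the corresponding tensor products and let $p_J=p_{j_1}\cdots p_{j_k}$. The family $\{M_J\}$ has frame operator $S^{\otimes k}$ and Gram matrix $\diag(p_J)$.

Take $Q$ and $t$ from Lemma \ref{lem-typical}, with $W=A^*A$. For large $k$, the rank $N$ of $Q$ satisfies $2^{kh(S)-t-1}\le N\le2^{kh(S)+t}$. Let $\mathcal J$ be the set of words with $p_J\le2^{-kh(G)+t}$, and consider the family $\{QM_JQ\}_{J\in\mathcal J}$ on $\ran Q$. Its frame operator is at most $QS^{\otimes k}Q$. Its Gram matrix has norm at most $2^{-kh(G)+t}$, because compression decreases the Hilbert--Schmidt norm. Moreover, by Chebyshev's inequality,
$$
\sum_{J\in\mathcal J}\|QM_JQ\|_2^2\ge\sum_{J\in\mathcal J}p_J-2\tr\big((I-Q)S^{\otimes k}\big)\longrightarrow1.
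$$
After a rotation, all members of this family except one are traceless. We discard that member, whose squared norm is at most $2^{-kh(G)+t}\to0$, and normalize the others. For large $k$ the resulting family satisfies \eqref{eq-flat} with
$$
K=2^{2t+1},\qquad D=2^{kh(G)-t-1}.
$$
Its map $\cM$ satisfies $\|\cM(X)\|^2\le2\sum_J|\tr(M_JX)|^2$ whenever $X=QXQ$.

Let $d=\lfloor2^{kR}\rfloor$ and $r=\lfloor d^\alpha\rfloor$. By \eqref{eq-rate} there is $\delta>0$ such that $\varepsilon=\sqrt{d/N}+\sqrt{dr/D}\le2^{-\delta k}$ for large $k$. Fix $0<\beta\le\frac12$ with $\beta R\le\delta/3$. Since $K\log^2(2N)=2^{o(k)}$, Theorem \ref{thm-gauss} applies for large $k$. It gives a $d$-dimensional subspace $V'\subseteq\ran Q$ such that
\begin{equation}\label{eq-nsp}
\|X\|_{(r)}\le cN^2\|\cM(X)\|+2^{-\delta k/2}\|X\|_1
\end{equation}
for all self-adjoint $X$ supported on $V'$. We put $V=A^{\otimes k}V'$.

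Let $\rho,\sigma$ be states on $V$ with $\rank\rho\le r$. Write $\rho-\sigma=A^{\otimes k}X(A^*)^{\otimes k}$ with $X$ supported on $V'$, and let $X_\pm$ be the positive and negative parts of $X$. Then $\rank X_+\le r$. Also $\tr(W^{\otimes k}X)=\tr(\rho-\sigma)=0$, so Lemma \ref{lem-typical} gives $\tr X_-\le2^{2t}\tr X_+$. Hence
$$
\|X\|_1\le(1+2^{2t})\tr X_+\le K\|X\|_{(r)}.
$$
For large $k$ we have $K2^{-\delta k/2}\le\frac12$, and then \eqref{eq-nsp} yields $\|X\|_1\le2cKN^2\|\cM(X)\|$. Finally, $\tr(M_JX)=\tr(F_J\Phi^{\otimes k}(\rho-\sigma))$. Therefore
$$
\|\rho-\sigma\|_1\le\|A\|^{2k}\|X\|_1\le3cKN^2\|A\|^{2k}\Big(\sum_j\|F_j\|^2\Big)^{k/2}\|\Phi^{\otimes k}(\rho-\sigma)\|_1.
$$
The constant is $2^{O(k)}$, so it is at most $d^\kappa$ for some $\kappa$ independent of $k$. This proves (ii). The limit formula follows from (i), (ii) and the trivial bound $\pr_\alpha\ge1$.
\end{proof}

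\begin{rem}
Local measurements suffice. If $\Phi$ is followed by a fixed POVM whose effects span $B(H_B)$, then $\cO_\Phi$, and hence $C_\alpha(\Phi)$, is unchanged. So \eqref{eq-stable} also holds, for a suitable $\kappa$, with the $\ell^1$ distance between the outcome distributions on the right side. There are $2^{O(k)}=d^{O(1)}$ outcomes. Consequently a number of repetitions polynomial in $d$ recovers $\rho$ to any fixed accuracy with high probability. One takes any state on $V$ whose outcome distribution is closest in $\ell^1$ to the observed one, and this is a convex program.
\end{rem}

\begin{rem}
The factor $d^\kappa$ cannot in general be replaced by $d^{o(1)}$. Let $n\ge2$ and $\Phi(X)=pX+(1-p)\tr(X)I/n$, with $p>0$ so small that $q=1+(n^2-1)p^2<n$. This channel is injective, so its capacity is $\log n$. For any orthonormal $v_1,\dots,v_d$ we have $\sum_{a,b}\|\Phi^{\otimes k}(v_av_b^*)\|_2^2\le q^k$. Hence, for some $a\ne b$, the outputs of the orthogonal states $(v_a\pm v_b)/\sqrt2$ are within $2(nq)^{k/2}/(d-1)$ in trace norm. This decays like a power of $d$ when $\frac12\log(nq)<R<\log n$. We do not determine the best $\kappa$.
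\end{rem}

\section{Capacities of some quantum channels}

We first show that the joint spectrum condition of \cite{LH} is sufficient for phase retrieval at the full rate. In particular, the failure in Example \ref{ex-product} costs nothing in rate.

\begin{prop}
If $\Phi(xy^*)\ne0$ for all nonzero $x,y\in H_A$, then $C_0(\Phi)=\log n$. This holds in particular for every phase retrievable channel.
\end{prop}

\begin{proof}
We may assume that $n\ge2$. The bilinear forms with matrices $O_1,\dots,O_m$ have no common zero on $\mathbb P^{n-1}\times\mathbb P^{n-1}$, which has dimension $2n-2$. So $m\ge2n-1$, and $2n-1$ generic linear combinations of these forms have no common zero either.

Let $p(X)$ be the hyperdeterminant of $(X_1,\dots,X_{2n-1})$. It is a homogeneous polynomial, invariant under $SL_n\times SL_n\times SL_{2n-1}$, that vanishes exactly when these $2n-1$ bilinear forms have a common zero \cite[Chapter 14]{GKZ}. Thus $p$ is nonzero somewhere on the orbit of $T$. In its weight, $\lambda$ and $\mu$ are constant, and $\nu$ is constant on the first $2n-1$ coordinates and zero on the others. Lemma \ref{lem-weight} gives a limit of $\Phi$-frames with $h(S)=\log n$ and $h(G)=\log(2n-1)$. Hence $C_0(\Phi)\ge\log n$, and the reverse inequality is clear.
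\end{proof}

For $0\le\theta\le1$, let
$$
E_\theta(\Phi)=\sup\,[\theta h(S)+(1-\theta)h(G)],
$$
where the supremum is over all $\Phi$-frames. We use the following theorem of Christandl, Vrana and Zuiddam.

\begin{theo}[\cite{CVZ}]\label{thm-cvz}
Let $T$ be a nonzero complex tensor of order three and $(\theta_1,\theta_2,\theta_3)$ a probability vector. The following two numbers are equal:

(i) the supremum of $\sum_i\theta_ih(\rho_i)$, where $\rho_1,\rho_2,\rho_3$ are the marginals of a unit vector in the orbit of $T$;

(ii) the supremum of $\theta_1h(\lambda/k)+\theta_2h(\mu/k)+\theta_3h(\nu/k)$ over all $k$ and all nonzero components $(\lambda,\mu,\nu)$ of $T^{\otimes k}$.

If $E(T)$ is their common value, then $2^{E(T)}$ is multiplicative under tensor products and additive under direct sums.
\end{theo}

\begin{coro}\label{cor-product}
For any quantum channels $\Phi_1,\dots,\Phi_l$,
$$
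C_\alpha(\Phi_1\otimes\dots\otimes\Phi_l)=\min_{0\le\theta\le1}\frac{E_\theta(\Phi_1)+\dots+E_\theta(\Phi_l)}{1+\alpha(1-\theta)}.
$$
\end{coro}

\begin{proof}
Let $T$ be the tensor of a channel $\Phi$, and use the weights $(\theta/2,\theta/2,1-\theta)$. A $\Phi$-frame of length $m$ is a unit vector in the closure of the orbit of $T$, with marginals $S$, $S^t$ and $G$. So $E_\theta(\Phi)\le E(T)$ by (i). Lemma \ref{lem-component} and (ii) give the reverse inequality. Hence $E_\theta(\Phi)=E(T)$ is additive under tensor products, and it remains to treat one channel.

By Theorem \ref{main}, $C_\alpha(\Phi^{\otimes k})=kC_\alpha(\Phi)$. A tensor product of $k$ $\Phi$-frames is a $\Phi^{\otimes k}$-frame, and the entropies add. Therefore $C_\alpha(\Phi)$ is also the maximum of $\min\{a,b/(1+\alpha)\}$ over the closed convex hull of the pairs $(a,b)=(h(S),h(G))$. By the minimax theorem,
$$
C_\alpha(\Phi)=\min_{0\le\vartheta\le1}\ \sup\Big[\vartheta h(S)+\frac{1-\vartheta}{1+\alpha}h(G)\Big].
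$$
The substitution $\vartheta=\theta/(1+\alpha(1-\theta))$ gives the formula.
\end{proof}

Let $\pi$ be a finite dimensional unitary representation of a compact group. Its \emph{twirling channel} is $\Phi_\pi(X)=\int\pi(g)X\pi(g)^*\,dg$.

\begin{coro}
Suppose that the inequivalent irreducible constituents of $\pi$ have dimensions $n_i$ and multiplicities $m_i$. Then $E_\theta(\Phi_\pi)=\log\sum_im_i^{2-\theta}n_i^\theta$. In particular,
$$
\lim_{k\to\infty}\pr(\Phi_\pi^{\otimes k})^{1/k}=\min_{0\le\theta\le1}\sum_im_i^{2-\theta}n_i^{\theta}.
$$
\end{coro}

\begin{proof}
The space $\cO_{\Phi_\pi}$ is the self-adjoint part of the commutant $\bigoplus_iB(\C^{m_i})\otimes I_{n_i}$. So $T$ is a direct sum. A normalized orthonormal basis of the $i$-th summand has a scalar frame operator of size $m_in_i$ and a scalar Gram matrix of size $m_i^2$. Both entropies are then maximal, so this summand has $2^{E}=(m_in_i)^\theta m_i^{2(1-\theta)}$. Now apply Theorem \ref{thm-cvz}, Corollary \ref{cor-product} and Theorem \ref{main}.
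\end{proof}

\begin{exam}
(i) Let $\pi$ be the sum of two trivial representations and the standard representation of $SO(3)$. Both $H_A^{\otimes k}$ and $\cO_{\Phi_\pi^{\otimes k}}$ have dimension $5^k$. Nevertheless, $\pr(\Phi_\pi^{\otimes k})^{1/k}$ tends to $\min_\theta(2^{2-\theta}+3^\theta)\approx4.56$.

(ii) The capacity is not additive. The trace on $\C^n$ has $E_\theta=\theta\log n$ and capacity $0$. The identity channel on $\C^n$ has $E_\theta=(2-\theta)\log n$ and capacity $\log n$. Their tensor product has capacity $2\log n$.
\end{exam}

\begin{rem}\label{rem-comp}
If the Kraus operators of $\Phi$ have algebraic entries and $\alpha$ is rational, then $C_\alpha(\Phi)$ can be computed to any prescribed accuracy. Indeed, the pairs of spectra of $S$ and $G$, for $\Phi$-frames of length $n^2$, form an explicitly given bounded semialgebraic set. The Tarski--Seidenberg algorithm decides which boxes of a fine rational grid meet this set, and the entropy has an explicit modulus of continuity.
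\end{rem}

\end{document}
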